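# Fully Unconstrained Online Learning by Restarting a Bettor

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutkosky and Mhammedi showed that an online learner can guarantee regret $\widetilde O(G\|w_\star\|\sqrt T+\|w_\star\|^2+G^2)$ in $O(d)$ time per round, given no bound on the gradient norm $G$ or the comparator $w_\star$. We give a short, elementary proof of their theorem, including all of its logarithmic factors. The algorithm is a coin bettor that restarts when it meets a large gradient, accumulates too much variance, or wins too much. It uses only arithmetic and comparisons. The analysis is one induction and one geometric sum, and it invokes no earlier regret bound.

## 1 Online Learning Without Prior Bounds

This paper concerns online linear optimization when nothing is known in advance about the scale of the problem. The setting is the following game.

> **Protocol 1. Unconstrained Online Linear Optimization.**
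>
> For $t=1,2,\dots$:
> 1. The learner chooses $w_t\in\mathbb R^d$.
> 2. The environment responds with an arbitrary $g_t\in\mathbb R^d$.
>
> Performance against $w_\star\in\mathbb R^d$ is measured by $\mathrm{Regret}_T(w_\star)=\sum_{t=1}^T\langle g_t,w_t-w_\star\rangle$.

If $g_t$ is a subgradient of a convex loss at $w_t$, this quantity also bounds the regret on those losses. Given a bound on the gradients, one can achieve regret of roughly $\|w_\star\|\sqrt{\sum_t\|g_t\|^2}$. Without one, some penalty is unavoidable [2, 3]. The main result of Cutkosky and Mhammedi [1, Theorem 1] is that a quadratic penalty suffices. For any inputs $\gamma,h_1,\epsilon>0$, their algorithm uses $O(d)$ space and $O(d)$ time per round, and for all $w_\star$ and $T$ its regret is

$$
O\!\left[\epsilon G+\epsilon^2\gamma+\frac{G^2}{\gamma}\log\!\Big(e+\frac G{h_1}\Big)+\|w_\star\|\sqrt{V\Lambda}+\|w_\star\|G\Lambda+\gamma\|w_\star\|^2\log\!\Big(e+\frac{\|w_\star\|^2}{\epsilon^2}\log\!\Big(e+\frac G{h_1}\Big)\Big)\right],\tag{1}
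$$

where

$$
G=\max\Big(h_1,\max_{t\le T}\|g_t\|\Big),\qquad V=G^2+\sum_{t=1}^T\|g_t\|^2,\qquad \Lambda=\log\!\Big(e+\frac{\|w_\star\|\sqrt V\log^2T}{h_1\epsilon}\Big).
$$

**Our new proof.** The obstacle to (1) is that a huge gradient may arrive while $w_t$ is large. A bettor, however, plays a large point only after it has won a large amount. We make it set those winnings aside and start over. This keeps its iterates small, and the winnings pay for the restart. The resulting bound (Theorem 1) implies (1) term by term.

**Comparison with previous proofs.** We know of three other approaches to guarantees of this kind.

- The proof in [1] reduces to one dimension, clips the gradients, and cancels the clipping error with a time-varying regularizer. It handles the regularizer by projecting two follow-the-regularized-leader (FTRL) learners onto an epigraph. It also needs the stability analysis of [4] for these learners, and a minimax calculation for the projection.
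- Zhao, Jacobsen, Cesa-Bianchi and Zhao [5, Section 3.1] give a simpler argument, called virtual clipping, which adds a fixed quadratic to the regularizer of [4]. This removes the epigraph but still relies on the stability analysis of that regularizer. The update needs a line search and takes $O(d+\log T)$ time.
- Grand-Clément, Kwon and Orabona [6, Section 8] handle an unknown gradient bound by adaptive FTRL on a lifted cone. Their guarantee includes a correction for increases in the largest gradient norm.

The proof below uses no regularizer, Bregman divergence, convex conjugate, projection or change of dimension.

**Ideas taken from earlier work.** The closest ancestor of our algorithm is Reward-Doubling, due to Streeter and McMahan [7]. It restarts gradient descent whenever the reward crosses a threshold, and it assumes a known gradient bound. Restarting upon a large gradient appears in [8]. Our bet is a variance-normalized form of the Krichevsky–Trofimov bet of Orabona and Pál [9]. We analyze it with a Gaussian potential, as in [10, 3], and the inequality $\log(1+a)\ge a-a^2$, as in [11]. Our initial stakes $1/k^2$ play the role of the $1/\log^2$ weights in [10, 4]. What we add is a restart rule under which these ingredients alone yield (1).

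## 2 Notation

Norms are Euclidean, and $\log$ is the natural logarithm. We write $X\lesssim Y$ or $X\le O(Y)$ when $X\le CY$ for an absolute constant $C$, whose value may change between occurrences. We abbreviate

$$
U=\|w_\star\|,\qquad S=\sum_{t=1}^T\|g_t\|^2,\qquad \phi(x)=x^2\log(e+x).
$$

## 3 Overview of Approach

A change of units reduces the problem to the case $\gamma=h_1=\epsilon=1$ (Appendix A), so we describe the algorithm at this scale. Section 3.1 gives the algorithm and the theorem. Section 3.2 proves the theorem from one lemma about a single epoch, and Section 3.3 proves the lemma.

### 3.1 Betting and Restarting

The learner keeps a wealth $W$, a negative gradient sum $\theta$, and a variance counter $v$.

> **Algorithm 1. Restarted Betting.**
>
> For epochs $k=1,2,\dots$:
> 1. Set $B_k=64k4^k$ and $(W,\theta,v)\leftarrow(1/k^2,\ 0,\ B_k)$.
> 2. While $W\le B_k$ and $v\le 2B_k$:
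>    - Play $w=W\theta/v$ and receive $g$.
>    - If $\|g\|>2^k$, *discard* $g$ and end the epoch.
>    - Otherwise *keep* $g$: set $(W,\theta,v)\leftarrow\big(W-\langle g,w\rangle,\ \theta-g,\ v+2\|g\|^2\big)$.

Every epoch lasts at least one round, and the gradient test can be performed on $\|g\|^2$. The algorithm therefore needs $O(d)$ space and $O(d)$ arithmetic operations per round.

Epoch $k$ will cost about $U\sqrt{B_k}$, so the last epoch dominates the regret. Each way of ending an epoch shows that $B_k$ is affordable. If $v$ is too large, then $B_k\lesssim S$. If $g$ is too large, then $B_k\lesssim\phi(G)$. If $W$ is too large, then the learner has won about $B_k$, and $U\sqrt{B_k}-B_k\le U^2$. These three cases produce the three main terms of the bound.

**Theorem 1.** *Given $\gamma,h_1,\epsilon>0$, let $h=\max(h_1,\gamma\epsilon)$. Run Algorithm 1 on the gradients $g_t/h$ and multiply its outputs by $h/\gamma$. This uses $O(d)$ space and $O(d)$ time per round. For every gradient sequence, every $w_\star$ and every $T$,*

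$$
\mathrm{Regret}_T(w_\star)\lesssim \epsilon^2\gamma+\frac{G^2}{\gamma}\log\!\Big(e+\frac G{h_1}\Big)+\gamma U^2\log\!\Big(e+\frac U\epsilon\Big)+U\sqrt{S\log\!\Big(e+\frac{U\sqrt S\log^2T}{h_1\epsilon}\Big)}.\tag{2}
$$

*In particular, the bound (1) holds.*

The last sentence follows from $S\le V$, $\log(e+r)\le2\log(e+r^2)$ and $\log(e+G/h_1)\ge1$.

### 3.2 Proof of Theorem 1

At unit scale we have $G=\max(1,\max_{t\le T}\|g_t\|)$, and the claim is

$$
\mathrm{Regret}_T(w_\star)\lesssim\phi(G)+\phi(U)+U\sqrt{S\log\big(e+U\sqrt S\log^2T\big)}.\tag{3}
$$

We use only the following property of the bettor.

**Lemma 2.** *Every point played in epoch $k$ satisfies $\|w\|\le32k2^k$. Every state reached in epoch $k$, including the last, satisfies $W>0$ and $\|\theta\|^2\le6B_k\log(3k^2W)$.*

Stop the algorithm after it processes $g_T$, and let $K$ be the epoch containing round $T$. For $k\le K$, let $W_k$ and $\theta_k$ be the last values of $W$ and $\theta$ in epoch $k$. Define

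$$
Z=\phi(G)+\sum_{k=1}^KW_k,\qquad\text{so that}\quad Z\ge G^2\ge1 .
$$

**Summing over epochs.** Epoch $k$ discards at most one gradient, and does so only if $2^k<G$. By Lemma 2, the total regret in the discarded rounds is at most

$$
\sum_{k\ge1:\ 2^k<G}G\,(32k2^k+U)\le(64G^2+GU)\log_2G\lesssim\phi(\max(G,U)).
$$

By the update rule, the regret in the kept rounds of epoch $k$ is exactly

$$
1/k^2-W_k+\langle\theta_k,w_\star\rangle .
$$

We have $\sum_k1/k^2\le2$. Since $\sqrt{B_{k+1}}\ge2\sqrt{B_k}$, Lemma 2 also gives $\sum_k\|\theta_k\|\le2\sqrt{6B_K\log(3K^2Z)}$. Hence

$$
\mathrm{Regret}_T(w_\star)\le O\big(\phi(G)+\phi(U)\big)+D,\qquad\text{where}\quad D=5U\sqrt{B_K\log(3K^2Z)}-Z.\tag{4}
$$

**The size of the last epoch.** If $K>1$, then epoch $j=K-1$ ended for one of three reasons:

- $W_j>B_j$, in which case $B_j<Z$;
- $v>2B_j$, in which case $B_j<2S$;
- a gradient exceeded $2^j$ in norm, in which case $B_j\le64G^2\log_2G\lesssim Z$.

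Moreover, $B_K\le8B_j$. If $K=1$, then $B_K=256\lesssim Z$. So in all cases

$$
B_K\lesssim\max(S,Z).\tag{5}
$$

Note also that $K\le\log B_K$.

**Bounding $D$.** We may assume $U>0$, since otherwise $D<0$. For $b\ge0$ and $x>0$ we have $e+bZ\le(e+bx)(1+Z/x)$, and therefore

$$
\log(e+bZ)\le\log(e+bx)+Z/x.\tag{6}
$$

*Case $S\le Z$.* By (5), $K\le B_K\lesssim Z$, so $\log(3K^2Z)\lesssim\log(e+Z)$. Take $x=CU^2$ with $C$ sufficiently large. The AM–GM inequality and (6) with $b=1$ give

$$
D\le\sqrt{xZ\log(e+Z)}-Z\le\tfrac12\big(x\log(e+Z)-Z\big)\le\tfrac12x\log(e+x)\lesssim\phi(U).
$$

*Case $S>Z$.* Here $Z<S\le TG^2\le TZ$, so $T\ge2$. By (5), $B_K\lesssim S$, and thus $K\le\log(CTZ)\lesssim Z\log T$. With $b=\log^2T$, it follows that $3K^2Z\lesssim(bZ)^3$, so $\log(3K^2Z)\lesssim\log(e+bZ)$. Take $x=CU\sqrt S$ with $C$ sufficiently large. Using (6) and the inequality $\sqrt{p+q}\le\sqrt p+q$ for $p\ge1$, $q\ge0$, we get

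$$
D\le x\sqrt{\log(e+bZ)}-Z\le x\sqrt{\log(e+bx)}\lesssim U\sqrt{S\log\big(e+U\sqrt S\log^2T\big)}.
$$

In both cases, (4) yields (3). Appendix A converts (3) into (2). $\qquad\blacksquare$

### 3.3 Analysis of a Single Epoch

*Proof of Lemma 2.* We show by induction that every state in epoch $k$ satisfies

$$
\exp\!\Big(\frac{\|\theta\|^2}{2v}\Big)\le\frac{k^2\,W\,v}{B_k}.\tag{7}
$$

Initially both sides equal $1$. Suppose (7) holds at the start of a round. The loop condition gives $W\le B_k$ and $v\le2B_k$, so the right side of (7) is at most

$$
2k^2B_k=128k^34^k\le512^k\le e^{8k}.
$$

Since $v\ge B_k$, the betting fraction $\beta=\theta/v$ satisfies $\|\beta\|^2\le16k/v\le4^{-k-1}$. The point played therefore has norm $W\|\beta\|\le B_k2^{-k-1}=32k2^k$.

If $g$ is discarded, the state does not change. Otherwise $\|g\|\|\beta\|\le1/2$. Put $a=-\langle g,\beta\rangle$, so that $|a|\le1/2$ and the new state is

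$$
W'=(1+a)W,\qquad\theta'=\theta-g,\qquad v'=v+2\|g\|^2 .
$$

The vector $\theta'-v'\beta=-g-2\|g\|^2\beta$ has norm at most $2\|g\|$. Completing the square,

$$
\begin{aligned}
\frac{\|\theta'\|^2}{2v'}
&=\langle\beta,\theta'\rangle-\frac{v'}2\|\beta\|^2+\frac{\|\theta'-v'\beta\|^2}{2v'}\\
&=\frac{\|\theta\|^2}{2v}+a-\|g\|^2\|\beta\|^2+\frac{\|\theta'-v'\beta\|^2}{2v'}\\
&\le\frac{\|\theta\|^2}{2v}+(a-a^2)+\Big(1-\frac v{v'}\Big)\\
&\le\frac{\|\theta\|^2}{2v}+\log(1+a)+\log\frac{v'}v .
\end{aligned}
$$

The last step uses $a-a^2\le\log(1+a)$ for $|a|\le1/2$, and $1-1/r\le\log r$ for $r>0$. Thus the left side of (7) is multiplied by at most $(1+a)v'/v$. The right side is multiplied by exactly this factor, which completes the induction.

Finally, every state has $v\le2B_k+2\cdot4^k\le3B_k$. Together with (7), this gives $W>0$ and $\|\theta\|^2\le6B_k\log(3k^2W)$. $\qquad\blacksquare$

## 4 Generalizations

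The proof uses only inner products, so the regret bound holds unchanged in any real Hilbert space.

It also extends to a nonempty closed convex domain $\mathcal W$, by the reduction of Cutkosky and Orabona [11]. Play the projection $x_t$ of $w_t$ onto $\mathcal W$, and give the learner the feedback $g_t+\|g_t\|n_t$. Here $n_t$ is the unit vector along $w_t-x_t$, or zero if $w_t=x_t$. For $w_\star\in\mathcal W$ we have $\langle n_t,w_t-w_\star\rangle\ge\|w_t-x_t\|$, and so

$$
\langle g_t,x_t-w_\star\rangle\le\big\langle g_t+\|g_t\|n_t,\ w_t-w_\star\big\rangle .
$$

The feedback has norm at most $2\|g_t\|$, so (2) holds for the points $x_t$ and all $w_\star\in\mathcal W$.

## 5 Discussion

The logarithms on both quadratic terms in (2) trace back to the factor $k$ in $B_k=64k4^k$. The wealth must be allowed to grow from $1/k^2$ to $B_k$, so the exponent in (7) can reach order $k$. To keep the betting fraction safe throughout, $v$ must exceed the squared gradient threshold by a factor of the same order.

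The other methods have advantages outside the theorem proved here. Virtual clipping [5] accommodates optimistic hints, and its quadratic overhead carries no logarithms. Conic lifting [6] treats non-Euclidean norms directly. The paper [1] also proves lower bounds and allows non-quadratic penalties, which we have not addressed. We have not optimized constants, and our bound retains the dependence of (1) on the ratio $G/h_1$. It would be interesting to find an equally short analysis of an $O(d)$-time method that never resets its state.

## References

[1] A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. *NeurIPS*, 2024. arXiv:2405.20540.

[2] A. Cutkosky and K. Boahen. Online learning without prior information. *COLT*, 2017.

[3] Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.

[4] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.

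[5] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

[6] J. Grand-Clément, J. Kwon and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.

[7] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.

[8] A. Cutkosky and K. Boahen. Online convex optimization with unconstrained domains and losses. *NeurIPS*, 2016.

[9] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

[10] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.

[11] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

## A Reduction to $\gamma=h_1=\epsilon=1$

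Let $\tilde w_t$ be the outputs of Algorithm 1 on the gradients $g_t/h$, so that $w_t=(h/\gamma)\tilde w_t$. Then

$$
\mathrm{Regret}_T(w_\star)=\frac{h^2}\gamma\sum_{t=1}^T\Big\langle\frac{g_t}h,\ \tilde w_t-\frac{\gamma w_\star}h\Big\rangle .
$$

Apply (3) to this sum, with $G$, $U$, $S$ replaced by $\max(1,G/h)$, $\gamma U/h$, $S/h^2$. This gives

$$
\mathrm{Regret}_T(w_\star)\lesssim\frac{h^2}\gamma+\frac{G^2}\gamma\log\!\Big(e+\frac Gh\Big)+\gamma U^2\log\!\Big(e+\frac{\gamma U}h\Big)+U\sqrt{S\log\!\Big(e+\frac{\gamma U\sqrt S\log^2T}{h^2}\Big)}.
$$

Since $h=\max(h_1,\gamma\epsilon)$ and $h_1\le G$, we have

$$
h^2\le G^2+\gamma^2\epsilon^2,\qquad h\ge h_1,\qquad h\ge\gamma\epsilon,\qquad h^2\ge\gamma\epsilon h_1 .
$$

Applying these four inequalities to the four terms, in order, gives (2). $\qquad\blacksquare$
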